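\documentclass[12pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb, amsmath, amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\providecommand{\keywords}[1]{\textbf{\textit{Index terms---}} #1}

\begin{document}

\title{Quantitative Resilience of Generalized Integrators:\\ A Short Proof by Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that has lost control authority over an actuator may still reach every target, but more slowly than before. Quantitative resilience measures the worst such slowdown. Bouvier, Xu and Ornik computed it for resilient generalized integrators that start at rest and lose one actuator. Their proof rests on existence theorems from optimal control and on a long geometric argument, the Maximax Minimax Quotient Theorem. We give an elementary proof that needs neither. An explicit convex combination of three admissible inputs lets the malfunctioning system retrace every nominal trajectory at a fixed fraction of its speed, and a constant undesirable input shows that this fraction is the best possible. The argument treats integrators of all orders at once and allows the remaining inputs to range over any compact convex set. It also yields an exact formula for a resilient integrator that starts at rest and loses several actuators, each ranging over an interval.
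\end{abstract}

\keywords{quantitative resilience, loss of control authority, reach time, convexity}

\section{Introduction}

A damaged or hijacked actuator can keep acting at full strength while ignoring its commands. If its output is measured in real time, the other actuators may be able to compensate for it. The system is called \emph{resilient} when every target stays reachable, whatever the faulty actuator does. For missions with a deadline one also needs to know how much time the malfunction can cost. To this end, Bouvier, Xu and Ornik \cite{SIAM_CT} defined \emph{quantitative resilience}, which compares the optimal reach times before and after the malfunction at the least favorable target.

The work \cite{BXO} studies this metric for integrators $x^{(k)} = \bar{B}\bar{u}$ that start at rest, with each input confined to a possibly nonsymmetric interval. Its main result \cite[Theorems~1 and~2]{BXO} concerns a resilient system of order $k=1$ that loses a single actuator. It states that the worst target lies along the column of that actuator, and that quantitative resilience is given by two linear programs. Higher orders are then reduced to $k=1$ in \cite[Theorem~3]{BXO}. The computation for several lost actuators is left there as future work.

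The proof in \cite{BXO} first obtains optimal inputs from the existence theorems of \cite{liberzon, Neustadt}. It then shows that these inputs are constant, that the worst undesirable input is a vertex, and that reach times are homogeneous. The worst direction is finally supplied by the Maximax Minimax Quotient Theorem \cite{MMQ}. That theorem is proved by rotating the target in a plane and following the optimizers across the vertices of a polygon, which takes ten geometric lemmas and further lemmas on continuity. We know of no other proof. Later works bound quantitative resilience for systems with drift \cite{ECC, Automatica} or replace time by energy \cite{energetic}.

We make three contributions. First, we prove the main result of \cite{BXO} directly from the definitions, for all orders $k$ at once. We compare the trajectories of the two systems, so no optimal input has to be found or shown to exist. The whole proof consists of Propositions~\ref{prop:average}--\ref{prop:allocation} and the three sentences proving Theorem~\ref{thm:main}. Second, the proof provides a controller that guarantees the optimal worst-case ratio using only the current value of the undesirable input. Third, the same argument computes the quantitative resilience of a resilient integrator that starts at rest and loses any number of actuators.

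Several ingredients are borrowed. The averaging of inputs in Proposition~\ref{prop:average} and the choice of inputs in Proposition~\ref{prop:lower} come from \cite{BXO}; we prove what we need of them. Cancelling the current input of an opponent goes back to Pontryagin \cite{Pontryagin} and H\'ajek \cite{Hajek}, and was applied to resilience in \cite{ECC, Automatica}. Slowing a trajectory to meet actuator limits is classical in robotics \cite{Hollerbach}. The step we believe to be new is the convex combination of Proposition~\ref{prop:allocation}, which replaces \cite{MMQ}, together with its extension to several actuators.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:dynamics} gives two elementary facts on trajectories. The main theorem is proved in Section~\ref{sec:rq}, and Section~\ref{sec:conditions} deduces a test for resilience. Section~\ref{sec:multiple} treats the loss of several actuators, which Section~\ref{sec:example} illustrates.

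\vspace{2mm}

\emph{Notation:} The unit sphere of $\mathbb{R}^n$ is $\mathbb{S}$, and $x^{(k)}$ is the $k^{th}$ derivative of $x$. Sums and linear images of sets are taken elementwise. We set $\inf \emptyset = +\infty$. Results of \cite{BXO} and \cite{MMQ} are numbered and counted as in their arXiv versions.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Fix an order $k \geq 1$ and matrices $B \in \mathbb{R}^{n \times m}$ and $C \in \mathbb{R}^{n \times p}$. The columns of $C$ correspond to the $p$ actuators that will be lost. Let $U_c \subset \mathbb{R}^m$ be nonempty, compact and convex, and let
\begin{equation*}
    W_c := \prod_{i=1}^p \big[w_i^{min}, w_i^{max}\big], \qquad Y := BU_c,
\end{equation*}
with $w_i^{min} \leq w_i^{max}$. In \cite{BXO} the set $U_c$ is also a product of intervals. Neither input set is required to contain $0$. We write $U$ and $W$ for the sets of measurable signals on $[0,\infty)$ with values in $U_c$ and $W_c$.

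In the \emph{initial system} the controller chooses all the inputs:
\begin{equation}\label{eq:initial}
    \bar{x}^{(k)}(t) = B\bar{u}(t) + C\bar{w}(t), \qquad \bar{u} \in U, \quad \bar{w} \in W.
\end{equation}
In the \emph{malfunctioning system} it chooses only $u$, and $w$ is an undesirable input:
\begin{equation}\label{eq:malfunction}
    x^{(k)}(t) = Bu(t) + Cw(t), \qquad u \in U, \quad w \in W.
\end{equation}
Throughout, and as in \cite{BXO}, both systems start \emph{at rest} at $x_0$: the derivatives of orders $1$ to $k-1$ vanish at $t=0$. The next three definitions are those of \cite{BXO}.

\begin{definition}
    The system is \emph{controllable} if for each $d \in \mathbb{R}^n$ some trajectory of \eqref{eq:initial} reaches $x_0 + d$. It is \emph{resilient} if for each $d \in \mathbb{R}^n$ and each $w \in W$ some $u \in U$ makes the trajectory of \eqref{eq:malfunction} reach $x_0 + d$.
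\end{definition}

\begin{definition}
    The \emph{nominal} and \emph{malfunctioning reach times} are
    \begin{align*}
        T_{k,N}^*(d) &:= \inf \big\{ T \geq 0 : \bar{x}(T) = x_0 + d \ \text{ for some } \bar{u} \in U,\ \bar{w} \in W \big\}, \\
        T_{k,M}^*(d) &:= \sup_{w\, \in\, W}\ \inf \big\{ T \geq 0 : x(T) = x_0 + d \ \text{ for some } u \in U \big\}.
    \end{align*}
\end{definition}

Every trajectory of \eqref{eq:malfunction} is a trajectory of \eqref{eq:initial}, so a resilient system is controllable. Since the inputs are bounded, such a system has $0 < T_{k,N}^*(d) < \infty$ for $d \neq 0$.

\begin{definition}
    For a resilient system, the \emph{ratio of reach times} and the \emph{quantitative resilience} are
    \begin{equation*}
        t_k(d) := \frac{T_{k,M}^*(d)}{T_{k,N}^*(d)} \qquad \text{and} \qquad r_{k,q} := \frac{1}{\sup_{d \in \mathbb{R}^n} t_k(d)},
    \end{equation*}
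    with $t_k(0) := 1$. We abbreviate $r_q := r_{1,q}$.
\end{definition}

\begin{problem}
    Find $r_{k,q}$ and a direction maximizing $t_k$ without solving the optimal control problems that define the reach times.
\end{problem}

\section{Dynamics of the Initial and Malfunctioning Systems}\label{sec:dynamics}

The two facts of this section hold for any number $p$ of lost actuators. The first says that the position at a given time depends only on an average of the inputs.

\begin{proposition}\label{prop:average}
    For $T > 0$, $u \in U$ and $w \in W$, there are $u_c \in U_c$ and $w_c \in W_c$ such that
    \begin{equation}\label{eq:average}
        x(T) - x_0 = \frac{T^k}{k!} \big( Bu_c + Cw_c \big).
    \end{equation}
    If $u$ or $w$ is constant, then $u_c$ or $w_c$, respectively, can be taken equal to its value.
\end{proposition}
\begin{proof}
    Taylor's formula gives $x(T) - x_0 = \int_0^T \frac{(T-t)^{k-1}}{(k-1)!} \big( Bu(t) + Cw(t) \big)\, dt$. Let $u_c$ and $w_c$ be the means of $u$ and $w$ for the probability density $k(T-t)^{k-1}/T^k$ on $[0,T]$. They lie in $U_c$ and $W_c$ because these sets are compact and convex.
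\end{proof}

The second fact says that a system able to produce a fixed fraction of every nominal input can retrace every nominal trajectory.

\begin{proposition}\label{prop:scaling}
    Let $r \in (0,1]$, and let $\varphi : U_c \times W_c \times W_c \to U_c$ be a continuous map with
    \begin{equation}\label{eq:matching}
        B\varphi(\bar{u}, \bar{w}, w) + Cw = r \big( B\bar{u} + C\bar{w} \big) \qquad \text{for all } \bar{u} \in U_c \text{ and } \bar{w}, w \in W_c.
    \end{equation}
    If the system is controllable, then it is resilient and $t_k(d) \leq r^{-1/k}$ for all $d \in \mathbb{R}^n$.
\end{proposition}
\begin{proof}
    Let $\rho := r^{1/k}$, and let $\bar{x}$ be the trajectory of \eqref{eq:initial} with inputs $\bar{u} \in U$ and $\bar{w} \in W$. Against any $w \in W$, apply the admissible control
    \begin{equation}\label{eq:controller}
        u(t) := \varphi\big( \bar{u}(\rho t), \bar{w}(\rho t), w(t) \big).
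    \end{equation}
    By \eqref{eq:matching}, $x^{(k)}(t) = \rho^k \bar{x}^{(k)}(\rho t)$. Both systems start at rest at $x_0$, so $x(t) = \bar{x}(\rho t)$. A target reached by $\bar{x}$ at time $T$ is therefore reached by $x$ at time $T/\rho$.
\end{proof}

\section{Quantitative Resilience}\label{sec:rq}

In this section and the next, $C$ is a single nonzero column and $W_c = [w^{min}, w^{max}]$. The case $C = 0$ is trivial, as the two systems then coincide and $t_k \equiv 1$. Following \cite{BXO}, we define
\begin{equation*}
    \lambda^\pm := \max \big\{ \lambda \in \mathbb{R} : \pm \lambda C \in Y \big\}, \qquad r(C) := \frac{\lambda^+ + w^{min}}{\lambda^+ + w^{max}}, \qquad r(-C) := \frac{\lambda^- - w^{max}}{\lambda^- - w^{min}}.
\end{equation*}
By compactness, both maxima exist as soon as $Y$ meets the line $\mathbb{R}C$. In that case we pick $v^\pm \in U_c$ with $Bv^\pm = \pm\lambda^\pm C$.

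We begin with a lower bound on $t_k$, obtained by holding the faulty actuator at one end of its range.

\begin{proposition}\label{prop:lower}
    If the system is resilient, then $\lambda^+$ and $\lambda^-$ exist and satisfy
    \begin{equation}\label{eq:margins}
        \lambda^+ + w^{min} > 0 \qquad \text{and} \qquad \lambda^- - w^{max} > 0.
    \end{equation}
    Moreover, $t_k(\pm aC) \geq r(\pm C)^{-1/k}$ for all $a > 0$.
\end{proposition}
\begin{proof}
    Take $w \equiv w^{min}$. By resilience, some control reaches $x_0 + aC$ at some time $T > 0$. For every such control and time, \eqref{eq:average} gives $\big( k!\,a/T^k - w^{min} \big) C \in Y$. Hence $\lambda^+$ exists and $0 < k!\,a/T^k \leq \lambda^+ + w^{min}$. In the initial system, the constant inputs $v^+$ and $w^{max}$ give $\bar{x}^{(k)} = (\lambda^+ + w^{max})C$. Thus
    \begin{equation*}
        T_{k,M}^*(aC)^k \geq \frac{k!\, a}{\lambda^+ + w^{min}} \qquad \text{and} \qquad T_{k,N}^*(aC)^k \leq \frac{k!\, a}{\lambda^+ + w^{max}},
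    \end{equation*}
    so $t_k(aC)^k \geq 1/r(C)$. Replacing $(C, W_c)$ by $(-C, -W_c)$ leaves the trajectories unchanged and gives the statements for $-C$.
\end{proof}

For the upper bound we divide the control effort in two. A share $r$ imitates the nominal control. The other share acts only along $C$, and makes up the difference between the desired input $r\bar{w}$ of the faulty actuator and its actual input $w$.

\begin{proposition}\label{prop:allocation}
    If $\lambda^\pm$ exist and satisfy \eqref{eq:margins}, then $r := \min\{ r(C), r(-C) \}$ lies in $(0,1]$, and \eqref{eq:matching} holds for an affine map $\varphi : U_c \times W_c \times W_c \to U_c$.
\end{proposition}
\begin{proof}
    By \eqref{eq:margins} and $w^{min} \leq w^{max}$, we have $r \in (0,1]$ and $\lambda^+ + \lambda^- > 0$. Define
    \begin{equation*}
        \varphi(\bar{u}, \bar{w}, w) := r\bar{u} + \alpha v^+ + \beta v^-,
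    \end{equation*}
    where
    \begin{equation*}
        \alpha := \frac{(\lambda^- - w) - r(\lambda^- - \bar{w})}{\lambda^+ + \lambda^-} \qquad \text{and} \qquad \beta := \frac{(\lambda^+ + w) - r(\lambda^+ + \bar{w})}{\lambda^+ + \lambda^-}.
    \end{equation*}
    The weight $\alpha$ is smallest at $(w, \bar{w}) = (w^{max}, w^{min})$, where it is nonnegative because $r \leq r(-C)$. The weight $\beta$ is smallest at $(w, \bar{w}) = (w^{min}, w^{max})$, where it is nonnegative because $r \leq r(C)$. Expanding gives
    \begin{equation*}
        r + \alpha + \beta = 1 \qquad \text{and} \qquad \alpha\lambda^+ - \beta\lambda^- = r\bar{w} - w.
    \end{equation*}
    By the first identity, $\varphi$ is a convex combination of points of $U_c$, so it lies in $U_c$. By the second, $B\varphi = rB\bar{u} + (r\bar{w} - w)C$, which is \eqref{eq:matching}.
\end{proof}

The two bounds coincide, and this proves the main theorem.

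\begin{theorem}\label{thm:main}
    If a system of order $k \geq 1$ is resilient to the loss of a single nonzero column $C$, then
    \begin{equation*}
        \max_{d\, \in\, \mathbb{R}^n} t_k(d) = \max_{d\, \in\, \mathbb{S}}\, t_k(d) = \max\big\{ t_k(C), t_k(-C) \big\} \quad \text{and} \quad r_{k,q} = \sqrt[k]{\min\big\{ r(C), r(-C) \big\}}.
    \end{equation*}
\end{theorem}
\begin{proof}
    Proposition~\ref{prop:lower} gives \eqref{eq:margins}. With $r := \min\{ r(C), r(-C) \}$, Propositions~\ref{prop:allocation} and~\ref{prop:scaling} then give $t_k(d) \leq r^{-1/k}$ for all $d$. By Proposition~\ref{prop:lower}, equality holds at all positive multiples of $C$ if $r = r(C)$, and at all positive multiples of $-C$ if $r = r(-C)$.
\end{proof}

Taking $k = 1$ and a product of intervals for $U_c$ gives Theorems~1 and~2 of \cite{BXO}.

\begin{remark}\label{rmk:causal}
    The definition of $T_{k,M}^*$ lets the controller know the whole signal $w$ in advance, a point discussed in \cite[Section~2]{BXO}. This knowledge does not affect $r_{k,q}$. Suppose that $u(t)$ may depend on $w$ only through its values on $[0,t]$. The best reach time that the controller can then guarantee is at least $T_{k,M}^*(d)$. It is also at most $T_{k,N}^*(d)/r_{k,q}$, because \eqref{eq:controller} reads only $w(t)$. The worst ratio over all targets is therefore still $1/r_{k,q}$.
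\end{remark}

\begin{remark}
    Proposition~\ref{prop:allocation} also proves the case of the Maximax Minimax Quotient Theorem used in \cite{BXO}. Let $Y$ be any compact convex set, and let $X = CW_c$ be a segment such that $-X$ lies in the interior of $Y$. Then \eqref{eq:margins} holds. With $B$ the identity and $U_c = Y$, equation \eqref{eq:matching} shows that $r(X+Y) \subseteq x + Y$ for each $x \in X$. Hence, for $d \neq 0$,
    \begin{equation*}
        \frac{\max\{ \lambda \geq 0 : \lambda d \in X + Y \}}{\inf_{x \in X} \max\{ \lambda \geq 0 : \lambda d \in x + Y \}} \leq \frac{1}{r}.
    \end{equation*}
    The left side is the quotient of \cite{MMQ}. It equals $1/r(\pm C)$ at $d = \pm C$, so it is maximal in one of these two directions.
\end{remark}

\section{Resilience Conditions}\label{sec:conditions}

Theorem~\ref{thm:main} assumes resilience. The propositions above also tell us how to check this assumption.

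\begin{corollary}\label{cor:test}
    A system of order $k \geq 1$ is resilient to the loss of a single nonzero column $C$ if and only if it is controllable and $\lambda^\pm$ exist and satisfy \eqref{eq:margins}.
\end{corollary}
\begin{proof}
    A resilient system is controllable and satisfies \eqref{eq:margins} by Proposition~\ref{prop:lower}. The converse follows from Propositions~\ref{prop:allocation} and~\ref{prop:scaling}.
\end{proof}

Each ratio $r(\pm C)$ has the form $b/(b + \ell)$ with $\ell := w^{max} - w^{min}$. When $\ell > 0$, such a ratio lies in $(0,1]$ exactly when $b > 0$. Condition \eqref{eq:margins} then reads $r(\pm C) \in (0,1]$, which is the test of \cite[Corollary~2]{BXO}.

\section{Systems Losing Multiple Actuators}\label{sec:multiple}

We now allow any $p \geq 1$; nothing in this section is needed for Theorem~\ref{thm:main}. Write $W_c = c + \Delta[-1,1]^p$, where $c$ is the center of $W_c$ and $\Delta$ is the diagonal matrix of its half-widths, and let $D := C\Delta$. If $D = 0$, then $Cw = Cc$ for all $w \in W_c$ and the two systems coincide. Otherwise the set
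\begin{equation*}
    V := \big\{ s \in \{-1,1\}^p : Ds \neq 0 \big\}
\end{equation*}
is nonempty and satisfies $-V = V$. With the convention $\max \emptyset = -\infty$, we define
\begin{equation*}
    \sigma_s := \max\big\{ \lambda \in \mathbb{R} : \lambda Ds \in Y + Cc \big\} \quad \text{for } s \in V, \qquad \text{and} \qquad \sigma := \min_{s\, \in\, V} \sigma_s.
\end{equation*}
When $U_c$ is a polytope, computing $\sigma$ takes at most $2^p$ linear programs.

\begin{theorem}\label{thm:multiple}
    Let $D \neq 0$. A system of order $k \geq 1$ is resilient if and only if it is controllable and $\sigma > 1$. In that case
    \begin{equation*}
        r_{k,q} = \sqrt[k]{\frac{\sigma - 1}{\sigma + 1}},
    \end{equation*}
    and $t_k$ is maximal at $d = Ds$ for every $s \in V$ with $\sigma_s = \sigma$.
\end{theorem}
\begin{proof}
    Suppose that the system is resilient, hence controllable. Let $s \in V$ and take $w \equiv c - \Delta s$. Some control reaches $x_0 + Ds$ at some time $T > 0$. For every such control and time, \eqref{eq:average} gives $(k!/T^k + 1) Ds \in Y + Cc$, so $0 < k!/T^k \leq \sigma_s - 1$. In particular, $\sigma > 1$. In the initial system, constant inputs with $B\bar{u} = \sigma_s Ds - Cc$ and $\bar{w} = c + \Delta s$ give $\bar{x}^{(k)} = (\sigma_s + 1)Ds$. Thus $T_{k,M}^*(Ds)^k \geq k!/(\sigma_s - 1)$ and $T_{k,N}^*(Ds)^k \leq k!/(\sigma_s + 1)$, so that
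    \begin{equation}\label{eq:lower multiple}
        t_k(Ds)^k \geq \frac{\sigma_s + 1}{\sigma_s - 1}.
    \end{equation}

    Conversely, suppose that the system is controllable and $\sigma > 1$. For $s \in V$, the convex set $Y + Cc$ contains $\sigma_s Ds$ and $-\sigma_{-s} Ds$, so it contains $0$ and $\sigma Ds$. Hence for every $s \in \{-1,1\}^p$, including those with $Ds = 0$, there is $v_s \in U_c$ with $Bv_s = \sigma Ds - Cc$. For $z \in [-1,1]^p$ let
    \begin{equation*}
        v(z) := \sum_{s\, \in\, \{-1,1\}^p} \Bigg( \prod_{i=1}^p \frac{1 + s_i z_i}{2} \Bigg) v_s.
    \end{equation*}
    The weights are the joint law of independent signs $s_i$ with means $z_i$. Therefore $v(z) \in U_c$ and $Bv(z) = \sigma Dz - Cc$.

    Let $r := (\sigma - 1)/(\sigma + 1) \in (0,1)$, so that $(1-r)\sigma = 1 + r$. Write $\bar{w}, w \in W_c$ as $\bar{w} = c + \Delta\bar{z}$ and $w = c + \Delta z$ with $\bar{z}, z \in [-1,1]^p$, taking $\bar{z}_i = z_i = 0$ when $\Delta_{ii} = 0$. The point $(r\bar{z} - z)/(1+r)$ lies in $[-1,1]^p$, so
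    \begin{equation*}
        \varphi(\bar{u}, \bar{w}, w) := r\bar{u} + (1-r)\, v\Big( \frac{r\bar{z} - z}{1 + r} \Big)
    \end{equation*}
    defines a continuous map into $U_c$. It satisfies
    \begin{equation*}
        B\varphi + Cw = rB\bar{u} + D(r\bar{z} - z) - (1-r)Cc + Cc + Dz = r\big( B\bar{u} + C\bar{w} \big).
    \end{equation*}
    By Proposition~\ref{prop:scaling}, the system is resilient and $t_k(d) \leq r^{-1/k}$ for all $d$. By \eqref{eq:lower multiple}, equality holds at $d = Ds$ whenever $\sigma_s = \sigma$.
\end{proof}

A worst direction is thus the image under $C$ of a main diagonal of $W_c$. Since the control is again \eqref{eq:controller}, Remark~\ref{rmk:causal} applies here too. We also recover \cite[Theorem~3]{BXO}.

\begin{corollary}
    For any $p \geq 1$, if the system of order $1$ is resilient, then so is the system of every order $k$, and $r_{k,q} = \sqrt[k]{r_q}$.
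\end{corollary}
\begin{proof}
    By Proposition~\ref{prop:average}, controllability means that the nonnegative multiples of $Y + CW_c$ cover $\mathbb{R}^n$, which does not depend on $k$. If $D = 0$, resilience is the same as controllability and $r_{k,q} = 1$. If $D \neq 0$, the claim follows from Theorem~\ref{thm:multiple}, because $\sigma$ does not depend on $k$.
\end{proof}

\section{Numerical Example}\label{sec:example}

Theorem~\ref{thm:main} might suggest that, when several actuators are lost, it is enough to examine the direction of each lost column. A planar system shows that this is not so. Take $k = 1$,
\begin{equation*}
    B = \begin{bmatrix} 2 & 2 \\ 2 & -2 \end{bmatrix}, \qquad C = \begin{bmatrix} 1 & 0 \\ 0 & 1 \end{bmatrix}, \qquad U_c = W_c = [-1,1]^2.
\end{equation*}
Then $Y = \{ y : |y_1| + |y_2| \leq 4 \}$, so the system is controllable, and $\sigma_s = 2$ for all four sign vectors. By Theorem~\ref{thm:multiple} the system is resilient with $r_q = 1/3$, and $t_1(d) = 3$ at $d = (\pm 1, \pm 1)$.

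Now let $d = (1,0)$ be the first column of $C$. The first component of the nominal velocity is at most $5$, so $T_{1,N}^*(d) \geq 1/5$. For every $w \in W_c$ we have $(2,0) - w \in Y$, so the malfunctioning system can hold the velocity $(2,0)$ and $T_{1,M}^*(d) \leq 1/2$. Hence $t_1(d) \leq 5/2$. By symmetry the same bound holds for both columns of $C$ and their opposites, so none of them is a worst direction.

\section{Conclusion and Future Work}

For a resilient generalized integrator starting at rest, quantitative resilience is the largest fraction of the nominal speed at which the malfunctioning system can retrace all nominal trajectories. This observation gave an elementary proof of the main theorem of \cite{BXO}, an explicit controller, and an exact formula for the loss of several actuators.

Time scaling relies on the absence of drift and on the start at rest, and our results do not cover systems lacking either property. It would also be useful to know how the formulas change when the undesirable input is measured with a delay, and for which systems $\sigma$ can be found without examining all $2^p$ sign vectors.

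\end{document}
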